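# Exact Convergence Rates for Ensembles of Localized Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kernel histogram transform ensemble fits a least squares support vector machine (SVM) in each cell of a random grid and averages over $T$ grids. Hang, Lin, Liu and Wen (2019) obtained the same rate for one grid as for many, and left open whether averaging provably helps for such regressors and for targets of higher smoothness. We answer this question by determining the worst-case risk as a function of the sample size, the regularization, the bin width and $T$. For a Matérn kernel of Sobolev order $m$, the upper and lower bounds agree up to constants. After tuning, a single partition is minimax optimal exactly up to smoothness $m+1/2$, and an ensemble exactly up to $2m$. We also find the largest number of cells compatible with the minimax rate. Up to an explicit ceiling it grows with $T$, so that a whole ensemble can be cheaper to train than any single partition of the same accuracy. The lower bound for one partition holds for general well-shaped convex cells with separately tuned machines. For the Gaussian kernel, the same risk formula holds up to a factor $n^{\epsilon}$, and it identifies regularization levels at which averaging squares the risk.

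## 1 Introduction

Kernel machines are too expensive to train directly on very large samples, so the problem is usually divided into smaller ones. *Horizontal* methods split the sample at random and average the fits (Zhang et al., 2015; Lin et al., 2017). For smoothing splines, the number of pieces that such a method can afford is known (Shang and Cheng, 2017). *Vertical* methods split the input space and train one machine per cell (Meister and Steinwart, 2016; Tandon et al., 2016; Mücke, 2019; Carratino et al., 2021). Their predictions deteriorate at cell boundaries, and repairs such as patchwork kriging have been designed for this reason (Park and Apley, 2018). The theory of vertical methods consists mainly of sufficient conditions for optimal rates. It does not say how much the boundaries cost.

Hang et al. (2019) proposed to remove the boundaries by averaging over randomly rotated, stretched and shifted grids. They gave a comparison in favor of ensembles for constant regressors and targets in $C^{1,\alpha}$. For kernel histogram transforms (KHT), which use an SVM in each cell, their ensemble bound follows from the single bound by Jensen's inequality and shows no gain. They close by asking for an explanation of the gain that covers $C^{k,\alpha}$ and SVMs.

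We settle both questions with one formula. Let $h$ be the bin width, $\ell$ the resolution of the local machine, and $a$ its regularized approximation error on a smooth target. Both $\ell$ and $a$ are explicit functions of the tuning parameters. In the parameter ranges specified in Section 3, the worst-case risk over targets of smoothness $s$ has order

$$
\Psi:=\frac{1}{n\ell^d}+\ell^{2s}+a^2+\frac1T\cdot\frac{\ell}{h}\cdot a. \tag{1}
$$

The last term is the cost of the cell boundaries. Our contributions are as follows.

*(i)* For Matérn kernels we prove (1) with no logarithmic gap. Partitioning lowers the usable smoothness from $2m$ to $m+1/2$, and averaging restores all of it.

*(ii)* We give necessary and sufficient conditions on $(h,T)$ for the minimax rate. The barrier at $m+1/2$ persists for other convex partitions and for cellwise tuning.

*(iii)* For the Gaussian kernel used by Hang et al. (2019), we prove (1) up to a factor $n^\epsilon$. This shows when their ensemble beats a single KHT, and why no gap is visible at their parameters.

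Section 2 defines the estimators and Section 3 states and discusses the results. Section 4 gives the error analysis, Section 5 contains all proofs, and Section 6 concludes.

## 2 Methodology

### 2.1 Preliminaries

We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$, where $X\in\mathcal X:=[-1,1]^d$ and $Y=f^*(X)+\varepsilon$. The noise is independent of $X$, with mean zero and variance $\sigma^2\in(0,\infty)$.

Write $\|\cdot\|_A$ for the norm of $L_2(A)$ with Lebesgue measure, $|A|$ for volume, and $\hat u$ for the unitary Fourier transform. Put $e_\xi(x):=e^{i\xi\cdot x}$ and $[\xi]:=1+|\xi|$. The Sobolev space $W^s$ on $\mathbb R^d$ has the norm and seminorm

$$
\|u\|_{W^s}^2:=\int[\xi]^{2s}|\hat u|^2\,d\xi,\qquad |u|_s^2:=\int|\xi|^{2s}|\hat u|^2\,d\xi .
$$

Under Gaussian noise, the minimax rate for smoothness $s$ is $n^{-2s/(2s+d)}$ (Stone, 1982).

Constants in $\lesssim$, $\gtrsim$ and $\asymp$ never depend on $n$, $h$, $T$, the cell, or the parameters $\lambda,\gamma$ introduced below. All statements are for $n$ larger than such a constant.

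### 2.2 Histogram Transform

A histogram transform is a random map $H(x):=RSx+b$. Here $R$ is a rotation, $S=\operatorname{diag}(h_1^{-1},\dots,h_d^{-1})$, and $b$ is uniform on $[0,1]^d$ and independent of $(R,S)$. Its cells are the preimages of the cubes $z+[0,1)^d$, $z\in\mathbb Z^d$. They are translates of each other and partition $\mathbb R^d$. The law of this partition is translation invariant.

### 2.3 Kernel Histogram Transform Ensembles

Let $k_\gamma(x-x')$ be a kernel of width $\gamma$ with $k_\gamma(0)=1$, and let $\mathcal H$ be its reproducing kernel Hilbert space on $\mathbb R^d$. For $\lambda>0$ the penalty is

$$
\Omega(g):=\lambda\|g\|_{\mathcal H}^2=\int\omega|\hat g|^2\,d\xi,\qquad \omega(\xi):=\lambda\Big/\int k_\gamma(x)e^{-i\xi\cdot x}\,dx .
$$

We consider two families.

- The **Matérn kernel** of index $\nu>0$ has Sobolev order $m:=\nu+d/2$ and $\omega(\xi)=c_{\nu,d}\,\lambda\gamma^{2\nu}(\gamma^{-2}+|\xi|^2)^m$. The case $\nu=1/2$ is the Laplace kernel.
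- The **Gaussian kernel** $e^{-|x|^2/\gamma^2}$ has $\omega(\xi)=\lambda(\pi\gamma^2)^{-d/2}e^{\gamma^2|\xi|^2/4}$.

The SVM of a cell $A$ is

$$
g_{\mathrm D,A}:=\operatorname*{argmin}_{g\in\mathcal H}\ \Omega(g)+\frac1n\sum_{X_i\in A}(Y_i-g(X_i))^2 .
$$

For independent transforms $H_1,\dots,H_T$, drawn independently of the data, the single KHT and the ensemble are

$$
f_{\mathrm D,H}:=\sum_A\mathbf 1_A\,g_{\mathrm D,A},\qquad f_{\mathrm D,\mathrm E}:=\frac1T\sum_{t=1}^Tf_{\mathrm D,H_t}.
$$

With the Gaussian kernel, these are the estimators of Hang et al. (2019) at a prescribed bin width, before clipping.

## 3 Theoretical Results and Statements

### 3.1 Fundamental Assumptions

Fix $s>0$ and constants $c_0\in(0,1]$ and $\kappa\ge1$. The following assumptions hold throughout.

**Assumption 1.** The density of $X$ is the restriction to $\mathcal X$ of a positive function $p\in C^{\lceil s/2\rceil}(\mathbb R^d)$. Without loss of generality, $p=1$ outside a compact set.

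**Assumption 2.** Almost surely $c_0h\le h_i\le h$ for all $i$, where $h\le1/(8\sqrt d)$. Otherwise the law of $(R,S)$ is arbitrary.

Call a convex set *regular* if it has diameter at most $\sqrt d\,h$ and contains an open ball of radius $c_0h/2$. We call the center of that ball the center of the set. Every cell of $H$ is regular.

As in the comparison for constant regressors by Hang et al. (2019), we measure the risk away from the outer boundary, which no transform moves. With $\mathcal X_h:=[-1+\sqrt d\,h,\,1-\sqrt d\,h]^d$, put

$$
\mathcal E:=\sup_{\|f^*\|_{W^s}\le1}\mathbb E\int_{\mathcal X_h}(f_{\mathrm D,\mathrm E}-f^*)^2\,d\mathrm P_X .
$$

The expectation is over the data and the transforms. A single KHT is the case $T=1$.

### 3.2 Results for Matérn Kernels

Let $\nu$ be a non-integer, and put $j:=\lceil\nu\rceil$ and $\theta:=2(j-\nu)\in(0,2)$. We assume $j\le m$, which is automatic if $d\ge2$ or if $\nu$ is a half-integer. Define $\Psi$ by (1) with

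$$
\ell:=\min\big\{(\lambda\gamma^{2\nu})^{1/(2m)},\,h\big\},\qquad a:=\ell^{2m}h^{-2(m-j)} .
$$

Note that $\ell^{2m}\le a\le\ell^{2j}$.

#### 3.2.1 Upper and Lower Bounds for Ensemble KHT

**Theorem 1.** *Suppose that $n\ell^d\ge\log^2n$, that $n^{-\kappa}\le\lambda\le h^{2m}\gamma^{-2\nu}$, and that $\kappa\gamma\ge h^{-\theta/(2-\theta)}$. Then $\mathcal E\lesssim\Psi$ for every $T\ge1$.*

**Theorem 2.** *Let $\lambda,\gamma>0$ and $T\ge1$ be arbitrary. If $n\ell^d\ge\log^2n$, then $\mathcal E\gtrsim\Psi$. If $n\ell^d<\log^2n$ and $n\gamma^d\ge\log^3n$, then $\mathcal E\gtrsim\log^{-2}n$.*

Every resolution $\ell\le h$ with $n\ell^d\ge\log^2n$ is covered by Theorem 1 for a suitable fixed $\kappa$, through the choice

$$
\gamma=h^{-\theta/(2-\theta)},\qquad\lambda=\ell^{2m}\gamma^{-2\nu}. \tag{2}
$$

By Theorem 2, no other kernel width does better. When $h$ is constant, any fixed width may be used.

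#### 3.2.2 Convergence Rates for Single and Ensemble KHT

Call $(\lambda,\gamma)$ *admissible* if $n\gamma^d\ge\log^3n$. Up to logarithms, this excludes only kernels narrower than the spacing of the sample.

**Corollary 3.** *Let $\ell_n:=n^{-1/(2s+d)}$.*

*(i) Let $h$ and $T$ depend on $n$. Some admissible tuning gives $\mathcal E=O(n^{-2s/(2s+d)})$ if and only if*

$$
h\gtrsim\ell_n,\qquad h^{2(m-j)}\gtrsim\ell_n^{\,2m-s},\qquad T\,h^{2(m-j)+1}\gtrsim\ell_n^{\,2m+1-2s}. \tag{3}
$$

*(ii) The infimum of $\mathcal E$ over $h$ and over admissible tunings has order $n^{-2\bar s/(2\bar s+d)}$, where*

$$
\bar s=\min\{s,\ m+\tfrac12\}\quad\text{if }T=1,\qquad\qquad\bar s=\min\{s,\ 2m\}\quad\text{if }T\text{ is optimized too.}
$$

For example, take the Laplace kernel and $s\ge d+1$. The best single KHT has risk of order $n^{-(d+2)/(2d+2)}$. The best ensemble has risk of order $n^{-(2d+2)/(3d+2)}$.

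#### 3.2.3 Lower Bound for an Arbitrary Single Partition

The next result covers, among others, Voronoi partitions generated by a separated net.

**Theorem 4.** *Fix disjoint regular sets in $\mathcal X$ of total volume at least $2^{-d}$, and give each set $A$ its own admissible pair $(\lambda_A,\gamma_A)$. For at least one of the targets $f^*=1,x_1,\dots,x_1^j$,*

$$
\mathbb E\sum_A\|g_{\mathrm D,A}-f^*\|_A^2\ \gtrsim\ \min\Big\{\log^{-2}n,\ \inf_{0<l\le h}\Big(\frac1{nl^d}+\frac{l^{2m+1}}{h^{2(m-j)+1}}\Big)\Big\}\ \gtrsim\ n^{-\frac{2m+1}{2m+1+d}} .
$$

### 3.3 Results for the Gaussian Kernel

Now define $\Psi$ by (1) with $\ell:=\gamma$ and $a:=\lambda(\pi\gamma^2)^{-d/2}$.

**Theorem 5.** *Suppose that $n\gamma^d\ge n^{1/\kappa}$, that $h\ge\gamma\log^2n$, and that $n^{-\kappa}\le a\le\log^{-2}n$. Then for every fixed $\epsilon>0$ and every $T\ge1$,*

$$
n^{-\epsilon}\,\Psi\ \lesssim\ \mathcal E\ \lesssim\ n^{\epsilon}\,\Psi .
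$$

To read this result, take $\gamma=\ell_n$ and ignore factors $n^\epsilon$. A large ensemble is optimal if and only if $\lambda\lesssim n^{-(s+d)/(2s+d)}$. A single KHT needs in addition $\lambda\lesssim h/(n\ell_n)$. For $s>1$, the second condition is more restrictive by a power of $n$ at every bin width.

In particular, take $\lambda=n^{-(s+d)/(2s+d)}$ and $h=\ell_n\log^2n$. Then one KHT has risk $n^{-s/(2s+d)}$, while the average of $T\ge\ell_n^{-s}$ of them has risk $n^{-2s/(2s+d)}$.

Hang et al. (2019) take $\lambda=1/n$, which meets both conditions. For the Gaussian kernel, a single KHT with sufficiently weak regularization is therefore already almost optimal, and the benefit of the ensemble is that it tolerates much stronger regularization. For Matérn kernels, the gap survives tuning.

### 3.4 Comments and Discussions

**Hölder classes.** The targets in our lower bounds have bounded $C^{k,\alpha}$ norm when $k+\alpha=s$. Conversely, functions in $C^{k,\alpha}(\mathcal X)$ extend boundedly to $W^{s'}$ for every $s'<k+\alpha$, and to $W^{k+1}$ if $\alpha=1$. All results therefore hold on balls of $C^{k,\alpha}$, with a factor $n^\epsilon$ in the upper bounds when $\alpha<1$.

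**Larger ensembles can be cheaper.** Let $\nu$ be a half-integer, let $m\ge d-1$, and let $s=m$, so that the target lies in $\mathcal H$. In terms of the number of cells $J\asymp h^{-d}$, condition (3) becomes

$$
J\lesssim\min\big\{T\,n^{1/(2m+d)},\ n^{d/(2m+d)}\big\}.
$$

Solving all local problems by Cholesky factorization costs about $Tn^3/J^2$. At the minimax rate, this total *decreases* like $1/T$ until $J$ reaches its ceiling. For the Laplace kernel in dimension three, it falls from $n^{19/7}$ with one partition to $n^{17/7}$ with $n^{2/7}$ partitions.

**Earlier results.** For constant regressors, the faster decay of ensemble bias was found by Arlot and Genuer (2014). It gives minimax rates up to smoothness two (Mourtada et al., 2020; O'Reilly and Tran, 2021). Cattaneo et al. (2023) reach higher smoothness through signed combinations of forests.

Without partitioning, kernel ridge regression exploits source conditions corresponding to smoothness $2m$, and no more (Caponnetto and De Vito, 2007; Li et al., 2023). Boundary effects of smoothing splines on a fixed domain are classical (Rice and Rosenblatt, 1983; Utreras, 1988). Recent work treats Matérn length scales (Sanz-Alonso, 2026) and localization by truncated or compactly supported kernels (Kassi et al., 2026; Xiang et al., 2026). To our knowledge, there was previously no matching upper and lower bound in $(\lambda,h,T)$ for localized kernel machines, and no separation in rate between such a machine and its ensemble.

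**Origins of the methods.** The Fourier description of an error averaged over shifts follows Blu and Unser (1999). Combining a negative-norm estimate with translation invariance is the idea of Bramble and Schatz (1977). Our upper bound for the boundary term uses an inward perturbation in the spirit of Savaré (1998), and our lower bound uses a dilation identity of the type of Pohozaev (1965). Lemma 8 is a standard sampling inequality (cf. Narcowich et al., 2005).

## 4 Error Analysis

For $f\in L_2(\mathbb R^d)$ and a cell $A$, let $g_{\mathrm P,A}$ minimize $\Omega(g)+\int_A(f-g)^2p$. Define $f_{\mathrm P,H}$ and $f_{\mathrm P,\mathrm E}$ from these functions as in Section 2.3. Cells that meet $\mathcal X_h$ lie in $\mathcal X$, so on $\mathcal X_h$ these are the population versions of the estimators for the target $f$.

Let $K$ be the Fourier multiplier $1/\omega$. Put

$$
K_H:=\sum_A\mathbf 1_AK\mathbf 1_A,\qquad q:=1/p,\qquad G_{H,q}:=(q+K_H)^{-1},\qquad\bar G:=\mathbb E\,G_{H,q}.
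$$

The Euler–Lagrange equation $g_{\mathrm P,A}=K(\mathbf 1_A\,p\,(f-g_{\mathrm P,A}))$ gives $f-f_{\mathrm P,H}=qG_{H,q}f$. By independence, on any fixed set $Z$,

$$
\mathbb E\|f-f_{\mathrm P,\mathrm E}\|_Z^2=\Big(1-\frac1T\Big)\|q\bar Gf\|_Z^2+\frac1T\,\mathbb E\|f-f_{\mathrm P,H}\|_Z^2\ \ge\ \|q\bar Gf\|_Z^2 . \tag{4}
$$

The operator $G_{H,1}$ acts on $L_2(A)$ as $G_A:=(1+\mathbf 1_AK\mathbf 1_A)^{-1}$. We allow complex functions and extend elements of $L_2(A)$ by zero. For $u,v\in L_2(A)$, define

$$
V_A(u):=\langle u,G_Au\rangle=\min_g\big\{\|u-g\|_A^2+\Omega(g)\big\},\qquad Q(v):=\langle v,G_A^{-1}v\rangle=\int\Big(1+\frac1\omega\Big)|\hat v|^2 .
$$

The minimizer $g$ and the residual $r:=G_Au$ satisfy $r=(u-g)\mathbf 1_A$ and $\omega\hat g=\hat r$. Since $\omega\ge\omega(0)$, and by Cauchy–Schwarz,

$$
\frac{\omega(0)}{1+\omega(0)}\preceq G_A\preceq1,\qquad|\langle u,v\rangle|^2\le V_A(u)\,Q(v). \tag{5}
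$$

The function $q$ is bounded above and below, and $G_{H,q}-G_{H,1}=G_{H,q}(1-q)G_{H,1}=G_{H,1}(1-q)G_{H,q}$ holds cell by cell. Therefore

$$
\langle f,G_{H,q}f\rangle\asymp\sum_AV_A(f),\qquad\|f-g_{\mathrm P,A}\|_A\asymp\|G_Af\|_A . \tag{6}
$$

We treat both kernels together. In the Matérn case put $\ell_*:=\ell$. In the Gaussian case we always assume the conditions of Theorem 5. There we put $j:=0$, fix a large integer $m$, and put $\ell_*:=\gamma a^{1/(2m)}$. Then $\ell n^{-\kappa/(2m)}\le\ell_*\le\ell$, and $n\ell_*^d\ge\log^2n$ once $m$ is large. Using $e^u\ge u^m/m!$ in the Gaussian case, both kernels satisfy

$$
\omega(\xi)\gtrsim(\ell_*|\xi|)^{2m},\qquad\ell_*\le h. \tag{7}
$$

### 4.1 Bounding the Approximation Error Term

Let $A$ be any cell of $H$, and define

$$
\Phi_1(\xi):=\mathbb E\,\frac{V_A(e_\xi)}{|A|},\qquad\Phi_2(\xi):=\mathbb E\,\frac{\|G_Ae_\xi\|_A^2}{|A|}.
$$

Both are squared errors of a single machine, and both are at most one. The next proposition shows that averaging squares the first of them again. It uses no specific form of the kernel.

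**Proposition 6.** *If $\|f\|_{W^s}\le1$, then*

$$
\mathbb E\|f-f_{\mathrm P,\mathrm E}\|_{\mathbb R^d}^2\ \lesssim\ \Big(\sup_\xi\frac{\Phi_1(\xi)}{[\xi]^s}\Big)^2+\frac1T\sup_\xi\frac{\Phi_2(\xi)}{[\xi]^{2s}} .
$$

**Proposition 7.** *Under the conditions of Theorem 1, put $\Lambda(\xi):=a[\xi]^{2j}+(\ell[\xi])^{2m}$. Under those of Theorem 5, put $\Lambda(\xi):=a$. For every regular $A$ and $|\xi|\le1/\ell$,*

$$
V_A(e_\xi)\lesssim h^d\Lambda(\xi),\qquad\|G_Ae_\xi\|_A^2\lesssim\Big(\frac\ell h+\ell[\xi]+a\Big)h^d\Lambda(\xi).
$$

### 4.2 Bounding the Sample Error Term

Write $\|u\|_{\mathrm D,A}^2:=n^{-1}\sum_{X_i\in A}u(X_i)^2$.

**Lemma 8.** *Let $A$ be regular, $0<l\le h$ and $u\in W^m$.*

*(i) $l^d\sup_A|u|^2\lesssim\|u\|_A^2+l^{2m}|u|_m^2$.*

*(ii) If $u\in W^{2m}$ and $f$ is a polynomial of degree less than $2m$, then $l\|\nabla(f-u)\|_A\lesssim\|f-u\|_A+l^{2m}|u|_{2m}$.*

*(iii) If $nl^d\ge\log^2n$, there is an event $\mathcal G_l$, determined by $X_1,\dots,X_n$, on which*

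$$
\|u\|_A^2\lesssim\|u\|_{\mathrm D,A}^2+l^{2m}|u|_m^2
$$

*for all $u$ and all regular $A\subset\mathcal X$ simultaneously. Moreover, $\mathrm P(\mathcal G_l^c\mid X_i,Y_i)\le e^{-c\log^2n}$ for each $i$.*

**Proposition 9.** *If $n\ell_*^d\ge\log^2n$ and $A\subset\mathcal X$ is regular, then*

$$
\mathbb E\,\mathbf 1_{\mathcal G_{\ell_*}}\|g_{\mathrm D,A}-g_{\mathrm P,A}\|_A^2\lesssim\frac{\mathbb E[\mathbf 1_A(X)Y^2]}{n\ell_*^d}.
$$

### 4.3 Lower Bound of the Approximation Error

In the next two propositions, the Matérn parameters $\lambda,\gamma>0$ are arbitrary.

**Proposition 10.** *Let $A$ be regular with center $z$.*

*(i) $V_A(f)\gtrsim ah^d$ for every monic polynomial $f$ in $x_1$ of degree $j$.*

*(ii) $\|G_A(x_1-z_1)^j\|_A^2\gtrsim(\ell_*/h)\,ah^d$.*

*(iii) $V_A(\cos(x_1/\ell_*))\gtrsim h^d$.*

### 4.4 Lower Bound of the Sample Error

**Proposition 11.** *Let $(Z,F)$ be either $([-\frac14,\frac14]^d,f_{\mathrm D,\mathrm E})$, or $(A,g_{\mathrm D,A})$ for a regular $A\subset\mathcal X$. Let $f^*$ equal a fixed nonzero constant on $[-\frac12,\frac12]^d$ in the first case, and on $A$ in the second.*

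*(i) For the Matérn kernel, put $\bar\ell:=\max\{\ell,(n^{-1}\log^2n)^{1/d}\}$. There is a constant $C_1>1$ such that $\mathbb E\|F-f^*\|_Z^2\gtrsim|Z|/(n\bar\ell^d)$ unless $\gamma<C_1\bar\ell\le h$.*

*(ii) For the Gaussian kernel and every fixed $\epsilon>0$, $\mathbb E\|F-f^*\|_Z^2\gtrsim n^{-\epsilon}|Z|/(n\gamma^d)$.*

## 5 Proofs

When working in one cell, we place its center at the origin. Fix a smooth even probability density $\rho$ supported in the ball of radius $c_0/4$, and let $\varphi$ be its characteristic function. Then $|1-\varphi(\eta)|\lesssim|\eta|$ and $1-\varphi(\eta)^2\gtrsim\min\{1,|\eta|^2\}$.

### 5.1 Proofs Related to Section 4.1

**Proof of Proposition 6.** Let $U_zu:=u(\cdot+z)$. Given $(R,S)$, averaging a sum over cells with respect to $b$ replaces it by $|A|^{-1}$ times the integral over all translates of one cell $A$. The $L_2(A)$-valued function $z\mapsto(U_zu)|_A$ has Fourier transform $\hat u(\xi)\,e_\xi|_A$. Plancherel's theorem therefore gives

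$$
\mathbb E\sum_AV_A(u)=\int\Phi_1|\hat u|^2,\qquad\mathbb E\sum_A\|G_Au\|_A^2=\int\Phi_2|\hat u|^2 .
$$

By (6), the second identity bounds the term with factor $1/T$ in (4). With $\delta:=\sup_\xi\Phi_1(\xi)[\xi]^{-s}$, the first identity gives

$$
\mathbb E\langle u,G_{H,q}u\rangle\lesssim\delta\,\|u\|_{W^{s/2}}^2 . \tag{8}
$$

It remains to show that $\|\bar Gf\|_{\mathbb R^d}\lesssim\delta\|f\|_{W^s}$.

The operator $K$ commutes with translations, and the law of the partition is translation invariant. Hence

$$
U_z\bar Gf=\mathbb E\big[G_{H,U_zq}\,U_zf\big].
$$

On the right, the partition does not depend on $z$. Let $N:=\lceil s/2\rceil$, and let $f$ and $\phi$ be Schwartz functions. The map $z\mapsto U_zq$ is $C^N$ into $L_\infty$, and $\|G_{H,U_zq}\|\le\sup p$. We may therefore differentiate under the expectation at $z=0$. Writing $G=G_{H,q}$, we find for $|\beta|\le N$ that $\langle\phi,\partial^\beta\bar Gf\rangle$ is a fixed linear combination of terms

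$$
\mathbb E\big\langle\phi,\ G(\partial^{\beta_1}q)G\cdots(\partial^{\beta_i}q)G\,\partial^{\beta_0}f\big\rangle,\qquad i\ge0,\quad\beta_0+\dots+\beta_i=\beta .
$$

Each operator product equals $G^{1/2}MG^{1/2}$ with $\|M\|\lesssim1$. By Cauchy–Schwarz and (8), each term is at most a constant times $\delta\|\phi\|_{W^{s/2}}\|f\|_{W^{s/2+|\beta|}}$.

Thus $\bar G$ has norm $\lesssim\delta$ from $W^{s/2}$ to $W^{-s/2}$, and from $W^{s/2+N}$ to $W^{N-s/2}$. Interpolation with parameter $s/(2N)$ gives the same bound from $W^s$ to $L_2$. ∎

**Proof of Proposition 7.** We first prove that, for $|\xi|\le1/\ell$,

$$
V_A(e_\xi)\lesssim h^d\Lambda(\xi),\qquad V_A\big((x\cdot\xi)e_\xi\big)\lesssim(1+h|\xi|)^2h^d\Lambda(\xi). \tag{9}
$$

Let $u$ denote either of these two functions.

*Step 1: (9) for the Matérn kernel.* Put $\Gamma:=h^{-\theta/(2-\theta)}$, so that $h\le1\le\Gamma\le\kappa\gamma$. A change of variables gives

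$$
\Omega(\psi(\cdot/w))\lesssim\lambda\gamma^{2\nu}\,w^{d-2m}\|\psi\|_{W^m}^2\qquad(0<w\le\kappa\gamma), \tag{10}
$$

and here $\lambda\gamma^{2\nu}=\ell^{2m}$. Let $\chi$ be a smooth compactly supported function equal to one on the ball of radius $\sqrt d$. We use $V_A(u)\le\Omega(g)$ for any $g$ that equals $u$ on $A$.

If $h|\xi|>1$, take $g=\chi(\cdot/h)u$. By (10), $\Omega(g)\lesssim h^d(\ell|\xi|)^{2m}$, with an extra factor $(h|\xi|)^2$ for the second function.

If $h|\xi|\le1$, let $P$ be the Taylor polynomial of $u$ at zero of degree $j-1$, and take

$$
g=\chi(\cdot/\Gamma)\,P+\chi(\cdot/h)\,(u-P).
$$

The functions $\chi(y)P(\Gamma y)$ and $\chi(y)(u-P)(hy)$ have $W^m$ norms $\lesssim(\Gamma[\xi])^{j-1}$ and $\lesssim(h|\xi|)^j$, respectively. Since $d-2m+2j=\theta$ and $\Gamma^{\theta-2}=h^\theta$, (10) gives $\Omega(g)\lesssim\ell^{2m}h^\theta[\xi]^{2j}=h^da[\xi]^{2j}$.

*Step 2: (9) for the Gaussian kernel.* Let $\bar k:=(\pi\gamma^2)^{-d/2}k_\gamma$, a probability density. Then $u=\bar k*v$, where respectively

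$$
v=e^{\gamma^2|\xi|^2/4}e_\xi\qquad\text{or}\qquad v=e^{\gamma^2|\xi|^2/4}\big(x\cdot\xi-i\gamma^2|\xi|^2/2\big)e_\xi .
$$

Put $\eta_n:=\log^{-5/4}n$, $A':=(1+\eta_n)A$ and $g:=\bar k*(v\mathbf 1_{A'})$. The formula for $\omega$ gives $\Omega(g)\le a\|v\|_{A'}^2$.

The distance from $A$ to the complement of $A'$ is at least $\eta_nc_0h/2\gtrsim\gamma\log^{3/4}n$. On $A$, the Gaussian tail therefore gives $|u-g|\lesssim e^{-c\log^{3/2}n}=o(a)$, with an extra factor $1+h|\xi|$ for the second function. This proves (9). For $u=v=1$ it also gives

$$
V_A(1)\le a|A|(1+C\eta_n). \tag{11}
$$

*Step 3: the residual.* Let $r:=G_Ae_\xi$ and $V:=V_A(e_\xi)=Q(r)$. We shrink $r$ into the cell and then smooth it. Put

$$
\tau:=1-\frac\ell{2h},\qquad r_\tau:=\tau^{-d}r(\cdot/\tau),\qquad v:=\ell^{-d}\rho(\cdot/\ell)*r_\tau .
$$

By convexity, $A$ contains the $c_0\ell/4$-neighborhood of $\tau A$, so $v\in L_2(A)$. With $\Delta:=e_\xi-\varphi(\ell\xi)e_{\tau\xi}$, we have $\langle e_\xi,v\rangle=V-\langle\Delta,r\rangle$. Expanding $Q(v-r)\ge0$ and using (5) gives

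$$
Q(v)\ge V-2\sqrt{V\,V_A(\Delta)} .
$$

Since $\omega$ increases with the radius, $Q(r_\tau)\le\tau^{-d}V$. Subtracting,

$$
\int\Big(1+\frac1{\omega(\eta)}\Big)\big(1-\varphi(\ell\eta)^2\big)|\hat r_\tau(\eta)|^2\,d\eta\ \lesssim\ \frac\ell hV+\sqrt{V\,V_A(\Delta)} . \tag{12}
$$

For both kernels, $\omega(\eta)\lesssim a+\ell^2|\eta|^2$ when $|\eta|\le1/\ell$. Hence, for every $\eta\in\mathbb R^d$,

$$
1\lesssim\frac a{\omega(\eta)}+\Big(1+\frac1{\omega(\eta)}\Big)\big(1-\varphi(\ell\eta)^2\big).
$$

Integrating against $|\hat r_\tau|^2$ and using (12),

$$
\|r\|_A^2\le\|r_\tau\|_A^2\lesssim\Big(a+\frac\ell h\Big)V+\sqrt{V\,V_A(\Delta)} .
$$

Finally, $V_A^{1/2}$ is a norm and $e_\xi-e_{\tau\xi}=i\int_\tau^1(x\cdot\xi)e_{t\xi}\,dt$. So (9) gives

$$
V_A(\Delta)^{1/2}\lesssim\Big(\ell|\xi|+\frac\ell h(1+h|\xi|)\Big)\big(h^d\Lambda(\xi)\big)^{1/2},
$$

and the claim follows. ∎

### 5.2 Proofs Related to Section 4.2

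Let $|u|_{t,B}$ be the Sobolev–Slobodeckij seminorm of order $t>0$ on a ball $B$. For balls of bounded overlap, $\sum_B|u|_{t,B}^2\lesssim|u|_t^2$. The Bramble–Hilbert lemma for real $t$ (Dupont and Scott, 1980) states that on the unit ball some polynomial $P$ of degree less than $t$ satisfies $\|u-P\|_{W^t(B)}\lesssim|u|_{t,B}$. On a ball of radius comparable to $l$, scaling and Sobolev embedding give, for $t\in\{m,2m\}$,

$$
l^{d/2}\sup_B|u-P|+l\,\|\nabla(u-P)\|_B\lesssim l^t|u|_{t,B}. \tag{13}
$$

**Proof of Lemma 8.** For $x\in A$, let $B_x$ be the ball of radius $\sqrt d\,l$ about $x$. It contains $x+(l/h)(A-x)$. This set lies in $A$ and contains a ball $B_x'$ of radius $c_0l/2$. By equivalence of norms, polynomials $P$ of bounded degree satisfy

$$
l^{d/2}\sup_{B_x}|P|+l\,\|\nabla P\|_{B_x}\lesssim\|P\|_{B'_x}.
$$

Together with (13) for $t=m$, this gives (i). For (ii), take $P$ from (13) with $t=2m$ and apply the last display to $f-P$. Then square and sum over a cover of $A$ by balls $B_x$ of bounded overlap.

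For (iii), fix a grid of side $\delta l$, where $\delta$ is a small constant. Let $\mathcal G_l$ be the event that each grid cube in $\mathcal X$ holds at least $\frac14n(\delta l)^d\inf p$ design points. There are $O(n)$ cubes. Chernoff's bound, applied to the $n-1$ points other than $X_i$, gives the stated probability.

Take $P$ from (13) on $B_x$ with $t=m$. On $B_x'$ we have $|\nabla P|\lesssim l^{-1}\sup_{B'_x}|P|$. For small $\delta$, it follows that $|P|\ge\frac12\sup_{B_x'}|P|$ throughout some grid cube in $B_x'$. On $\mathcal G_l$, this cube contains a design point at which $u^2\lesssim l^{-d}\|u\|_{\mathrm D,B_x'}^2$. Therefore

$$
l^d\sup_{B_x}|u|^2\lesssim\|u\|_{\mathrm D,B_x'}^2+l^{2m}|u|_{m,B_x}^2 .
$$

Summing over the cover proves (iii). ∎

**Proof of Proposition 9.** Give $\mathcal H$ the Hilbert norm $\|u\|_\circ^2:=\|u\|_A^2+\Omega(u)$. Consider the independent random functionals

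$$
\zeta_i(u):=\mathbf 1_A(X_i)\,(Y_i-g_{\mathrm P,A}(X_i))\,u(X_i),\qquad\zeta:=\frac1n\sum_i(\zeta_i-\mathbb E\zeta_i).
$$

For $u:=g_{\mathrm D,A}-g_{\mathrm P,A}$, subtracting the two normal equations gives $\|u\|_{\mathrm D,A}^2+\Omega(u)=\zeta(u)$. On $\mathcal G_{\ell_*}$, the left side is $\gtrsim\|u\|_\circ^2$ by Lemma 8(iii) and (7). Hence $\|u\|_\circ\lesssim\|\zeta\|$, where $\|\zeta\|$ is the dual norm. By Lemma 8(i) and (7),

$$
\mathbb E\|\zeta\|^2\le\frac{\mathbb E\|\zeta_1\|^2}n\lesssim\frac{\mathbb E[\mathbf 1_A(X)(Y-g_{\mathrm P,A}(X))^2]}{n\ell_*^d}.
$$

Comparing $g_{\mathrm P,A}$ with the zero function bounds the numerator by $\mathbb E[\mathbf 1_A(X)Y^2]$. ∎

### 5.3 Proofs Related to Section 4.3

**Proof of Proposition 10.** *(i)* For the Gaussian kernel, $f=1$ and $\omega(0)=a$, so (5) suffices. For the Matérn kernel, take $v:=(\partial_1^j\rho)(\cdot/h)$. Then $|\langle f,v\rangle|=j!\,h^{j+d}$. By (7),

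$$
Q(v)\lesssim h^d+h^d(h/\ell)^{2m}\int|\eta|^{2j-2m}\varphi(\eta)^2\,d\eta\lesssim h^d(h/\ell)^{2m}.
$$

The integral converges because $2j-2m=\theta-d>-d$. Now (5) gives $V_A(f)\gtrsim h^{2j+d}(\ell/h)^{2m}=ah^d$.

*(ii)* Let $z=0$ and $f=x_1^j$. Put $V:=V_A(f)$, let $g$ be the minimizer, and let $r:=(f-g)\mathbf 1_A$. Since $\omega\hat g=\hat r$, (7) gives $\ell_*^{2m}|g|_{2m}\lesssim\|r\|_A$. Lemma 8(ii) then gives $\ell_*\|\nabla r\|_A\lesssim\|r\|_A$, where the gradient is taken inside $A$. Hence

$$
I:=2\int_Ar\;x\cdot\nabla r\ \lesssim\ \frac h{\ell_*}\,\|r\|_A^2 . \tag{14}
$$

Next we compute $I$ exactly. The functions $\hat r$ and $\nabla\hat r$ are square integrable, because $r$ has bounded support. The functions $[\xi]/\omega$ and $|\xi||\nabla\omega|/\omega^2$ are bounded. It follows that $x\cdot\nabla g$ lies in $L_2$, with Fourier transform $-d\,\hat g-\xi\cdot\nabla\hat g$. It also follows that the field $\xi\,\omega|\hat g|^2=\xi|\hat r|^2/\omega$ is integrable together with its first derivatives. Plancherel's theorem and integration by parts now give

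$$
\int_Ar\;x\cdot\nabla g=-d\,\Omega(g)-\frac12\int\omega\;\xi\cdot\nabla|\hat g|^2=-\frac d2\,\Omega(g)+\frac12\int(\xi\cdot\nabla\omega)|\hat g|^2 .
$$

Since $x\cdot\nabla f=jf$ and $\int_Arf=V$, we obtain the identity

$$
I=2jV+d\,\Omega(g)-\int(\xi\cdot\nabla\omega)\,|\hat g|^2 . \tag{15}
$$

For the Matérn kernel, $\xi\cdot\nabla\omega\le2m\,\omega$ for every $\gamma$, and $\Omega(g)\le V$. So $I\ge(2j-2\nu)V=\theta V$. Together with (14) and (i), this proves (ii).

For the Gaussian kernel, put $t:=\gamma^2|\xi|^2/4$ and $L:=\log(1/a)\le\kappa\log n$. Then $\omega=ae^t$ and $\xi\cdot\nabla\omega=2t\omega$. Moreover,

$$
t\omega\le(1+2L)(\omega-a)+\omega^2 .
$$

For $t\le2L$ this follows from $te^t\le(1+t)(e^t-1)$. For $t>2L$ it follows from $t\le e^{t/2}\le\omega$.

We have $\int\omega^2|\hat g|^2=\|r\|_A^2$. Using $(1-y)^2+ay^2\ge a/(1+a)$ and (11), we also have

$$
\int(\omega-a)|\hat g|^2\le V-\|1-g\|_A^2-a\|g\|_A^2\le V-\frac{a|A|}{1+a}\lesssim\eta_n\,a|A| .
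$$

Since $L\eta_n\to0$ and $\Omega(g)=V-\|r\|_A^2$, identity (15) gives

$$
I\ge d\,V-o(a|A|)-(d+2)\|r\|_A^2 .
$$

Again (14) and (i) give (ii).

*(iii)* The cell contains $\gtrsim(h/\ell_*)^d$ disjoint balls $B$ of radius $c_0\ell_*/2$. On each of them, the squared $L_2$ distance from $u:=\cos(x_1/\ell_*)$ to the polynomials of degree less than $m$ is $\gtrsim\ell_*^d$. This follows by scaling and by compactness in the phase of the cosine. By (13), every $g\in\mathcal H$ then satisfies

$$
\|u-g\|_B^2+\ell_*^{2m}|g|_{m,B}^2\gtrsim\ell_*^d .
$$

Sum over the balls and use (7). ∎

### 5.4 Proofs Related to Section 4.4

**Proof of Proposition 11.** Write $F=\sum_i\psi_iY_i$, where the functions $\psi_i$ depend only on the design and the partitions. Given these, the mean squared error at $x$ is

$$
\Big(\sum_i\psi_i(x)f^*(X_i)-f^*(x)\Big)^2+\sigma^2\sum_i\psi_i(x)^2. \tag{16}
$$

Put $w:=C_1\bar\ell$ in case (i), with $C_1$ chosen below, and $w:=\gamma n^{\epsilon/d}$ in case (ii). In both cases $nw^d\ge1$, and we must show that the risk is $\gtrsim|Z|/(nw^d)$.

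*Case $h<w$.* Only the $N_x$ design points within distance $\sqrt d\,h$ of $x$ can have $\psi_i(x)\ne0$. For $x\in Z$, the target has the same constant value at $x$ and at every point with nonzero weight. With $y:=\sum_i\psi_i(x)$, expression (16) is therefore

$$
\gtrsim(1-y)^2+\frac{y^2}{1+N_x}\gtrsim\frac1{1+N_x}.
$$

Since $\mathbb EN_x\lesssim nw^d$, Jensen's inequality gives the claim.

*Case $w\le h$.* The set $Z$ contains the disjoint supports of $\gtrsim|Z|/w^d$ translates of $\rho(\cdot/w)$. Let $\phi$ be one of these translates, normalized in $L_2$. We show that, with probability at least $1/2$,

$$
\Big\langle\sum_i\psi_i\,\phi(X_i),\ \phi\Big\rangle\ge\frac12 . \tag{17}
$$

Let $g_A$ be the local SVM trained on the noiseless labels $\phi(X_i)$. The support of $\phi$ meets a bounded number of cells of each partition. It therefore suffices to make $\|g_A-\phi\|_A$ smaller than a given constant in all those cells. The objective is quadratic and its minimum is nonnegative, so every $g\in\mathcal H$ satisfies

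$$
\|g_A-g\|_{\mathrm D,A}^2+\Omega(g_A-g)\le\|\phi-g\|_{\mathrm D,A}^2+\Omega(g). \tag{18}
$$

In case (i), we have $w\le\gamma$ by hypothesis, and $\ell^{2m}=\lambda\gamma^{2\nu}$ because $\ell<h$. Take $g=\phi$. On $\mathcal G_{\bar\ell}$, Lemma 8(iii), (7), (18) and (10) give

$$
\|g_A-\phi\|_A^2\lesssim(\bar\ell/\ell)^{2m}\,\Omega(\phi)\lesssim(\bar\ell/w)^{2m}=C_1^{-2m}.
$$

The implied constants do not depend on $C_1$, so a large $C_1$ gives (17).

In case (ii), define $g$ by restricting $\hat\phi$ to $|\xi|\le1/\gamma$. Then $\Omega(g)\le2a\to0$. Also $\sup|\phi-g|\lesssim w^{-d/2}(\gamma/w)^N$ for every fixed $N$, and this tends to zero when $N$ is large. On $\mathcal G_{\ell_*}$, Lemma 8(iii), (7) and (18) give $\|g_A-\phi\|_A\to0$ uniformly in $A$. This again proves (17).

Since $\mathbb E\sum_i\phi(X_i)^2\lesssim n$, (17) and Cauchy–Schwarz give $\mathbb E\sum_i\langle\psi_i,\phi\rangle^2\gtrsim1/n$. The translates $\phi$ are orthonormal, so Bessel's inequality gives $\mathbb E\sum_i\|\psi_i\|_Z^2\gtrsim|Z|/(nw^d)$. Now use (16). ∎

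### 5.5 Proofs Related to Section 3

**Proof of Theorem 1 and of the upper bound in Theorem 5.** We bound the two suprema in Proposition 6. Frequencies $|\xi|>1/\ell$ contribute at most $\ell^s$ and $\ell^{2s}$, because $\Phi_1,\Phi_2\le1$.

For $|\xi|\le1/\ell$, Proposition 7 bounds each ratio by a finite sum of powers of $[\xi]$ with positive coefficients. Each power is largest at $\xi=0$ or at $|\xi|=1/\ell$. We have $\Lambda\lesssim a$ at the first endpoint and $\Lambda\lesssim1$ at the second. Thus

$$
\sup_\xi\frac{\Phi_1(\xi)}{[\xi]^s}\lesssim a+\ell^s,\qquad\sup_\xi\frac{\Phi_2(\xi)}{[\xi]^{2s}}\lesssim\frac\ell h\,a+a^2+\ell^{2s},
$$

and the approximation error is $\lesssim\ell^{2s}+a^2+\ell a/(Th)$.

Summing Proposition 9 over cells and applying Jensen's inequality gives

$$
\mathbb E\,\mathbf 1_{\mathcal G_{\ell_*}}\|f_{\mathrm D,\mathrm E}-f_{\mathrm P,\mathrm E}\|_{\mathcal X_h}^2\lesssim\frac1{n\ell_*^d}. \tag{19}
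$$

Off this event, we use $\sup|g_{\mathrm D,A}|^2\le\|g_{\mathrm D,A}\|_{\mathcal H}^2\le(\lambda n)^{-1}\sum_iY_i^2$. In both theorems $1/\lambda$ is at most a fixed power of $n$. By Lemma 8(iii), the complement of $\mathcal G_{\ell_*}$ therefore contributes $O(1/n)$ to the risk.

This proves Theorem 1. For the Gaussian kernel, take $m$ so large that $\kappa d/(2m)\le\epsilon$. ∎

**Proof of Theorem 2 and of the lower bound in Theorem 5.** Put

$$
\mathcal B:=\sup_{\|f\|_{W^s}\le1}\mathbb E\|f-f_{\mathrm P,\mathrm E}\|_{\mathcal X_h}^2 .
$$

Let $\chi$ be smooth, supported in $[-\frac34,\frac34]^d\subset\mathcal X_h$, and equal to one on $[-\frac12,\frac12]^d$. Every partition has $\gtrsim h^{-d}$ cells in the smaller cube. For a small constant $c>0$, the functions

$$
f_i:=c\,\chi\,x_1^i\quad(0\le i\le j),\qquad\tilde f:=c\,\ell_*^s\,\chi\cos(x_1/\ell_*)
$$

lie in the unit ball of $W^s$. For $f$ supported in $\mathcal X_h$, Cauchy–Schwarz and (6) give

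$$
\|q\bar Gf\|_{\mathcal X_h}\gtrsim\frac{\mathbb E\sum_AV_A(f)}{\|f\|_{\mathcal X_h}} . \tag{20}
$$

Apply (4) and (20) to $f_j$ and to $\tilde f$. Proposition 10(i) gives $\mathcal B\gtrsim a^2$, and Proposition 10(iii) gives $\mathcal B\gtrsim\ell_*^{2s}$.

For $z\in\mathcal X$, the polynomial $(x_1-z_1)^j$ is a combination of $1,x_1,\dots,x_1^j$ with bounded coefficients. By Proposition 10(ii), every regular $A\subset\mathcal X$ thus satisfies

$$
\sum_{i=0}^j\|G_Ax_1^i\|_A^2\gtrsim\frac{\ell_*}h\,a\,h^d . \tag{21}
$$

Sum (21) over the cells in the smaller cube. By (6), some $f_i$ has single-partition approximation error $\gtrsim\ell_*a/h$ in expectation. With (4), we conclude that

$$
\mathcal B\gtrsim\ell_*^{2s}+a^2+\frac{\ell_*a}{Th}. \tag{22}
$$

If $n\ell_*^d\ge\log^2n$, then $\mathcal G_{\ell_*}$ has probability at least $1/2$ and is independent of the transforms. So (19) gives

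$$
\mathcal B\lesssim\mathcal E+\frac1{n\ell_*^d}. \tag{23}
$$

*Matérn kernel.* Suppose first that $n\ell^d<\log^2n$ and $n\gamma^d\ge\log^3n$. Then $\gamma\ge C_1\bar\ell$ for large $n$, and Proposition 11(i) with $f^*=f_0$ gives $\mathcal E\gtrsim\log^{-2}n$.

Now suppose that $n\ell^d\ge\log^2n$. Proposition 11(i) gives $\mathcal E\gtrsim1/(n\ell^d)$ unless $\gamma<C_1\ell\le h$. In that exceptional case, $\omega(0)\asymp(\ell/\gamma)^{2m}\gtrsim1$. Then (5) and (20), applied to $f_0$, give $\mathcal B\gtrsim1$, and (23) gives $\mathcal E\gtrsim1$. Thus $\mathcal E\gtrsim1/(n\ell^d)$ in every case. By (23) we also have $\mathcal E\gtrsim\mathcal B$, and (22) proves Theorem 2.

*Gaussian kernel.* Proposition 11(ii), applied with $\epsilon/2$, together with (22) and (23) gives

$$
\mathcal E\gtrsim n^{-\epsilon/2}(\ell_*/\ell)^{d+2s+1}\,\Psi .
$$

Since $\ell_*/\ell\ge n^{-\kappa/(2m)}$, it remains to take $m$ large. ∎

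**Proof of Corollary 3.** Suppose that an admissible tuning gives $\mathcal E\lesssim\ell_n^{2s}$. By Theorem 2, $n\ell^d\ge\log^2n$ and $\Psi\lesssim\ell_n^{2s}$. The first two terms of $\Psi$ force $\ell\asymp\ell_n$, and hence $h\gtrsim\ell_n$. The last two terms give the other two conditions in (3). Conversely, if (3) holds, apply Theorem 1 with $\ell=\min\{\ell_n,h\}$ and the choice (2). This proves (i).

For (ii), we always have

$$
\Psi\ge\frac1{n\ell^d}+\ell^{2s}+\ell^{4m}+\frac{\ell^{2m+1}}T,
$$

with equality up to constants at $h=1/(8\sqrt d)$. Note that $4m\ge2m+1$. Minimize over $\ell$, once with $T=1$ and once with $T$ free, and apply Theorems 1 and 2. ∎

**Proof of Theorem 4.** Fix a cell $A$, and compute $\ell$ and $a$ from its own parameters. Let $\mathcal E_A$ be the sum of $\mathbb E\|g_{\mathrm D,A}-f^*\|_A^2$ over the $j+1$ targets. If $n\ell^d<\log^2n$, then Proposition 11(i) gives $\mathcal E_A\gtrsim h^d\log^{-2}n$.

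Otherwise, Proposition 9 and (6) give

$$
\sum_{i=0}^j\|G_Ax_1^i\|_A^2\lesssim\mathcal E_A+\frac{h^d}{n\ell^d}.
$$

If $\gamma<C_1\ell\le h$, the left side is $\gtrsim h^d$ by (5), so $\mathcal E_A\gtrsim h^d$. In all other cases, Proposition 11(i) gives $\mathcal E_A\gtrsim h^d/(n\ell^d)$. The last term in the display can therefore be absorbed into $\mathcal E_A$, and (21) yields

$$
\mathcal E_A\gtrsim h^d\Big(\frac1{n\ell^d}+\frac{\ell^{2m+1}}{h^{2(m-j)+1}}\Big).
$$

Sum over the $\gtrsim h^{-d}$ cells and choose the target with the largest risk. The second inequality of the theorem follows from $h\le1$ by minimizing over $l$. ∎

## 6 Conclusion

Partitioning a kernel machine adds a boundary term of order $(\ell/h)\,a$ to its risk. Averaging over $T$ random partitions divides that term by $T$ and leaves a squared bias of order $a^2$. For Matérn kernels, this raises the attainable smoothness from $m+1/2$ to $2m$ and determines how many cells may be used. For the Gaussian kernel, it determines which regularization levels preserve the optimal rate.

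These results concern the unclipped least squares estimator, a smooth design density, and partitions and parameters chosen independently of the data. We do not treat data-dependent splitting, other losses, or the least smoothness of the density that the ensemble bound requires.
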